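\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bth}{\bm{\vartheta}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\cP}{\mathcal{P}}
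\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}

\title{Efficient estimation for weakly dependent\\ errors-in-variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear \emph{errors-in-variables} (EIV) model with an unknown deterministic design is studied. The error columns are independent $\alpha$- or $\varphi$-mixing sequences with a common variance. Their distributions are unknown and need not be stationary. The \emph{total least squares} (TLS) estimate is known to be asymptotically normal in this model. We determine the best accuracy that any estimate can reach. First, all unbiased estimating functions are found: for non-zero regression parameters they are spanned by four explicit families of polynomials. Second, these polynomials are shown to give the \emph{exact local asymptotic minimax risk}, at every parameter value. Third, a one-step correction of TLS attains this risk. It needs only the $4+\omega$ moments used for TLS and comes with a consistent covariance estimate. TLS itself can be worse by an arbitrarily large factor, even for normal errors.
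\end{abstract}

\noindent\emph{Keywords:} errors-in-variables, dependent errors, total least squares, incidental parameters, estimating functions, local asymptotic minimaxity

\smallskip
\noindent\emph{Classification:} 62F12, 62C20, 62J05, 62M10

\section{INTRODUCTION}
Our aim is to find the most accurate estimate of a linear relation whose input and output are both measured with weakly dependent errors of unknown, possibly time-varying distribution. The setting is that of Pe\v{s}ta~\cite{P13}.

\subsection{Errors-in-variables model}
We observe a vector $\bY\in\R^n$ and a matrix $\bX\in\R^{n\times p}$ such that
\begin{equation}\label{EIV}\tag{E}
\bY=\bZ\bbeta+\bm\varepsilon\quad\mbox{and}\quad\bX=\bZ+\bm\Theta .
\end{equation}
The target is $\bbeta\in\R^p$. The design $\bZ$ is deterministic and unknown. Put $q=p+1$, $\bW=[\bX,\bY]$ and $\be=[\bm\Theta,\bm\varepsilon]$. The $i$-th rows of these matrices, written as column vectors, are denoted by $\bW_i$, $\be_i$, $\bZ_i$, and so on. Inequalities between symmetric matrices refer to the positive semidefinite order.

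\subsection{Weak Dependence}
For a finite or infinite sequence of random elements $\xi_i$, let
\[
\alpha(k)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad
\varphi(k)=\sup|\mathbb P(B\mid A)-\mathbb P(B)| .
\]
The suprema run over all $t$ and all events $A\in\sigma(\xi_i:i\le t)$, $B\in\sigma(\xi_i:i\ge t+k)$ with $\mathbb P(A)>0$. Both coefficients are non-increasing, and $\alpha(k)\le\varphi(k)$; see~\cite{Br}.

\subsection{Error Structure of the EIV model}
Fix $\omega,\delta>0$ with $\delta\omega>4$. A \emph{configuration} $P$ consists of a parameter $\bth=(\bbeta,\sigma^2)$, a design and a law of the errors. Let $\cP_n(K)$ be the class of configurations with $n$ rows that satisfy the following conditions.
\begin{itemize}
\item[(P1)] The columns of $\be$ are mutually independent, $\E e_{ij}=0$, $\E e_{ij}^2=\sigma^2$ and $\E|e_{ij}|^{4+\omega}\le K$.
\item[(P2)] Every column has $\alpha(k)\le Kk^{-1-\delta}$ (the \emph{$\alpha$-mixing model}), or every column has $\varphi(k)\le Kk^{-2}$ (the \emph{$\varphi$-mixing model}).
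\item[(P3)] $\|\bbeta\|\le K$, $K^{-1}\le\sigma^2\le K$, $|Z_{ij}|\le K$ and $n^{-1}\bZ^\top\bZ\ge K^{-1}\bI$.
\end{itemize}
One of the two models in (P2) is fixed throughout, and the theorems hold for either choice.

These are uniform versions of the assumptions of~\cite{P13}, with two adjustments that the proofs there also require. Pairwise independence of the columns is replaced by mutual independence (see Section~\ref{disc}). The printed condition $\delta\omega>2$ is replaced by $\delta\omega>4$, because squared errors have only $2+\omega/2$ moments. In other respects we assume less. The $\varphi$-rate follows from the condition $\sum_k\sqrt{\varphi(k)}<\infty$ of~\cite{P13}, and no long-run variance has to converge or to be non-singular.

\subsection{Total Least Squares Estimate}
Let $\lambda$ be the smallest eigenvalue of $\bW^\top\bW$. The TLS estimate~\cite{GV} is $\widetilde\bth=(\widetilde\bbeta,\widetilde\sigma^2)$, where $\widetilde\bbeta=(\bX^\top\bX-\lambda\bI)^{-1}\bX^\top\bY$ and $\widetilde\sigma^2=\lambda/n$. It solves the $q$ equations
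\begin{equation}\label{TLS}
\sum_{i=1}^n(\bW_i\bW_i^\top-\sigma^2\bI)\,\bb=\mathbf 0,\qquad \bb=(-\bbeta^\top,1)^\top .
\end{equation}
Its asymptotics for independent errors are due to Gleser~\cite{Gl}. For mixing errors, Pe\v{s}ta established consistency~\cite{P11}, asymptotic normality~\cite{P13} and a block bootstrap~\cite{P17}.

\subsection{Efficiency of the TLS estimate}
Those results do not say whether TLS is the right estimate for this model. For independent \emph{normal} errors, a minimax bound was given by Nussbaum~\cite{Nu}, and efficient estimates for a random design by Bickel and Ritov~\cite{BR}. For dependent errors, Qiu, Chen and Chen~\cite{QCC} recently compared TLS with its prewhitened version and found that neither dominates the other.

Additional estimating equations have long been used. Higher moments go back to Geary~\cite{Ge}, and they are combined by the generalized method of moments (GMM) in, e.g., \cite{EW,NP}. Lagged cumulants of stationary sequences appear in~\cite{Ak,Tu}. When a model is \emph{defined} by a given finite list of moment equations, optimally weighted GMM~\cite{H82} is efficient among all estimates. This was proved by Chamberlain~\cite{Ch} for i.i.d.\ data and by Sueishi~\cite{Su} for stationary mixing data.

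Model~\eqref{EIV} is not defined by such a list. It has $np$ incidental parameters, an independence constraint and no stationarity. One has to find out which equations are valid in it, and then prove that no other kind of estimate does better. We do both. To our knowledge, neither the complete list nor the efficiency bound has been available before.

\section{Asymptotic Efficiency}
We first describe the estimating functions, then the bound that they define, and then the estimate that attains it. The proofs are collected in the Appendix.

Consider a window of $L$ rows with mean matrix $m=(m_{ij})\in\R^{L\times q}$. Put
\[
r_i=m_{iq}-\sum_{j\le p}\beta_jm_{ij},\qquad \cH=\{m:\ r_1=\dots=r_L=0\}.
\]
A Borel function on $\R^{L\times q}$ is called \emph{unbiased at $\bth$} if it is square integrable with zero mean under every law that has independent columns, a mean matrix in $\cH$, all variances equal to $\sigma^2$, and finite moments of order $4+\omega$.

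Let $\cV$ be the linear span of the monomials
\[
u_1u_2\cdots u_q,\qquad u_j\in\{1\}\cup\{m_{ij},\,m_{ij}^2:\ 1\le i\le L\}.
\]
Thus each column enters a monomial through at most one row, with degree at most two. For $f\in\cV$, define $f^\sigma$ by replacing each factor $u_j=m_{ij}$ by $W_{ij}$ and each factor $u_j=m_{ij}^2$ by $W_{ij}^2-\sigma^2$. Independence of the columns gives
\begin{equation}\label{mean}
\E f^\sigma(\bW)=f(\E\bW).
\end{equation}
The following polynomials belong to $\cV$ and vanish on $\cH$. Row indices range over $\{1,\dots,L\}$, and $[z^u]$ denotes the coefficient of $z^u$.
\begin{itemize}
\item[(F1)] $r_i\prod_{j\in T}m_{ij}$, \ for $T\subseteq\{1,\dots,q\}$.
\item[(F2)] $[z^u]\,(r_i-zr_k)\prod_{j\in T}(m_{ij}+zm_{kj})$, \ for $i<k$, $T\subseteq\{1,\dots,q\}$, $T\ne\{q\}$, $1\le u\le|T|$.
\item[(F3)] The determinant with rows $(r_i,(m_{ij})_{j\in T})$, $i\in I$, \ for $T\subseteq\{1,\dots,p\}$, $|I|=|T|+1\ge3$.
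\item[(F4)] $m_{ij}^2(r_k+\beta_jm_{kj})^2-m_{kj}^2(r_i+\beta_jm_{ij})^2$, \ for $i<k$, $j\le p$.
\end{itemize}
Let $\bg_L(\,\cdot\,;\bth)$ be the vector of all functions $f^\sigma$ with $f$ from this list. Write $\bg_{L,t}(\bth)$ for its value on rows $t+1,\dots,t+L$ of the data.

\begin{theorem}[All estimating functions]\label{thm:list}
For every $L$ and $\bth$, the components of $\bg_L(\,\cdot\,;\bth)$ are linearly independent and unbiased at $\bth$. If no $\beta_j$ is zero, then every function unbiased at $\bth$ equals a linear combination of them Lebesgue almost everywhere.
\end{theorem}

For $p=1$, put $X_i^{[2]}=X_i^2-\sigma^2$ and $Y_i^{[2]}=Y_i^2-\sigma^2$. Up to signs, the complete list is
\begin{equation}\label{p1}
\begin{gathered}
Y_i-\beta X_i,\qquad X_iY_i-\beta X_i^{[2]},\qquad Y_i^{[2]}-\beta X_iY_i,\qquad X_kY_i^{[2]}-\beta X_i^{[2]}Y_k,\\
X_iY_k-X_kY_i,\qquad X_i^{[2]}Y_k^{[2]}-X_k^{[2]}Y_i^{[2]},
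\end{gathered}
\end{equation}
with arbitrary $i,k$ in the first line and $i<k$ in the second. For any $p$, the equations~\eqref{TLS} use only (F1) with $|T|=1$. We call these $q$ components, taken with $i=1$, the \emph{TLS components}.

A local risk requires neighbourhoods of configurations. They should not reveal the individual rows of $\bZ$, so we use frequencies of local patterns. Pad the design and the errors with zero rows after row $n$. The \emph{type} of $P\in\cP_n(K)$ is the pair $(\bth,\nu_P)$, where
\[
\nu_P=\frac1n\sum_{t=0}^{n-1}\mathrm{Law}\big((\bZ_{t+i},\be_{t+i})_{i\ge1}\big).
\]
Laws on the sequence space $(\R^{p+q})^{\mathbb N}$ carry the weak topology. By tightness, the types of any sequence $P_n\in\cP_n(K)$ converge along a subsequence. A limit $\pi=(\bth,\nu)$ is called a \emph{limit type}. All statements about sequences below apply to subsequences of sample sizes as well.

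Under $\nu$, the rows $\bW_i=[\bI,\bbeta]^\top\bZ_i+\be_i$ form a stationary sequence, which need not be ergodic. Extend it to all integer times and put
\[
\bD_L=-\E_\nu\frac{\partial\bg_{L,0}(\bth)}{\partial\bth^\top},\qquad
\bOm_L=\sum_{t\in\mathbb Z}\E_\nu\,\bg_{L,0}(\bth)\bg_{L,t}(\bth)^\top .
\]
Define the symmetric $p\times p$ matrix $\bV(\pi)$ by
\begin{equation}\label{V}
\ba^\top\bV(\pi)\ba=\inf\big\{\bc^\top\bOm_L\bc:\ L\ge1,\ \bD_L^\top\bc=(\ba^\top,0)^\top\big\},\qquad\ba\in\R^p .
\end{equation}
This is the greatest lower bound of the GMM covariances based on (F1)--(F4), in the spirit of Hansen~\cite{H85}. It is shown in the Appendix to be well defined. It may be singular.

Now we construct the estimate. Take $L=\lceil\log n\rceil$ and $M=\lceil n^{1/4}\rceil$, and put
\[
\bar\bg(\bth)=\frac1n\sum_{t=0}^{n-L}\bg_{L,t}(\bth),\qquad
\widehat\bD=-\frac{\partial\bar\bg}{\partial\bth^\top}(\widetilde\bth).
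\]
The long-run covariance is estimated from moving blocks, as in~\cite{Ku}:
\begin{equation}\label{block}
\widehat\bOm=\frac1{nM}\sum_{t=0}^{n-L-M+1}\mathbf S_t\mathbf S_t^\top,\qquad
\mathbf S_t=\sum_{u=t}^{t+M-1}\bg_{L,u}(\widetilde\bth).
\end{equation}
The \emph{corrected estimate} $\widehat\bth=(\widehat\bbeta,\widehat\sigma^2)$ is
\begin{equation}\label{est}
\widehat\bth=\widetilde\bth+\widehat\bC\,\bar\bg(\widetilde\bth),\qquad
\widehat\bC=\big\{\widehat\bD^\top(\widehat\bOm+L^{-1}\bI)^{-1}\widehat\bD\big\}^{-1}\widehat\bD^\top(\widehat\bOm+L^{-1}\bI)^{-1}.
\end{equation}
Let $\widehat\bV$ be the upper left $p\times p$ block of $\widehat\bC\widehat\bOm\widehat\bC^\top$. If an inverse fails to exist, the estimates are set to zero. The construction does not use $K$, $\omega$ or $\delta$.

\begin{theorem}[Asymptotic normality of the corrected estimate]\label{thm:est}
Fix $K$. For large $n$ there are deterministic, uniformly bounded matrices $\bV_n(P)\ge\mathbf 0$, $P\in\cP_n(K)$, such that the following holds under every sequence $P_n\in\cP_n(K)$.
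\begin{itemize}
\item[(i)] $\widehat\bV-\bV_n(P_n)\to\mathbf 0$ in probability, and for every bounded continuous function $\ell$,
\[
\E\,\ell\big(\sqrt n(\widehat\bbeta-\bbeta(P_n))\big)-\int\ell\,d\cN(\mathbf 0,\bV_n(P_n))\to0 .
\]
\item[(ii)] If the types of $P_n$ converge to $\pi$, then every limit point of $\bV_n(P_n)$ is at most $\bV(\pi)$.
\end{itemize}
\end{theorem}

In particular, Wald intervals for $\ba^\top\bbeta$ have asymptotically exact coverage, uniformly over the configurations on which $\ba^\top\bV_n\ba$ is bounded away from zero.

The main result says that no estimate improves on $\bV(\pi)$. A loss $\ell:\R^p\to[0,\infty)$ is \emph{bowl-shaped} if its sublevel sets are convex and symmetric about zero. For a neighbourhood $\cU$ of $\pi$ and an estimate $\mathbf T_n$, put
\[
\mathcal R_n(\mathbf T_n,\cU)=\sup\big\{\E_P\,\ell\big(\sqrt n(\mathbf T_n-\bbeta(P))\big):\ P\in\cP_n(K)\mbox{ has its type in }\cU\big\}.
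\]

\begin{theorem}[Exact local minimax risk]\label{thm:main}
Let $\pi$ be a limit type of the classes $\cP_n(K_0)$. There is a constant $K_1=K_1(K_0,p,\omega)$ such that, for every $K\ge K_1$ and every bounded continuous bowl-shaped loss,
\[
\inf_{\cU}\ \liminf_{n\to\infty}\ \inf_{\mathbf T_n}\mathcal R_n(\mathbf T_n,\cU)
=\inf_{\cU}\ \limsup_{n\to\infty}\mathcal R_n(\widehat\bbeta,\cU)
=\int\ell\,d\cN(\mathbf 0,\bV(\pi)).
\]
Here $\cU$ ranges over the neighbourhoods of $\pi$, and $\mathbf T_n$ over all measurable functions of $\bW$.
\end{theorem}

The competing estimates may be tailored to $\pi$, whereas $\widehat\bbeta$ is the same for all types. Zero coordinates of $\bbeta$ are allowed in Theorems~\ref{thm:est} and~\ref{thm:main}. It remains to compare TLS with the bound.

\begin{corollary}[Efficiency of TLS]\label{cor}
If the types of $P_n\in\cP_n(K)$ converge to $\pi$, then $\sqrt n(\widetilde\bbeta-\bbeta(P_n))$ converges in law to $\cN(\mathbf 0,\bV_{\rm TLS})$, where $\bV_{\rm TLS}\ge\bV=\bV(\pi)$. Moreover:
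\begin{itemize}
\item[(i)] Let $p=1$. If the law of $(\bW_i)$ under $\nu$ is invariant under $(\bW_i)\mapsto(-\bW_i)$ and under time reversal, then $\bV_{\rm TLS}=\bV$.
\item[(ii)] Let $p=1$ and $\beta=\sigma^2=1$, with i.i.d.\ normal errors and the centred periodic design $Z_i=d^{1/4}(\mathbf 1\{d\mbox{ divides }i\}-1/d)$. Then $\bV_{\rm TLS}\sim d$ and $\bV\le(6+o(1))\sqrt d$ as $d\to\infty$.
\item[(iii)] In the $\alpha$-mixing model, let $p=2$, $\bbeta=\mathbf 0$, $\sigma^2=1$, and let the design cycle through $(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$. If the error columns are stationary normal AR(1) sequences with coefficient $\rho\in(0,1)$, then
\[
\bV\le4(1-\rho^2)\,\bI\quad\mbox{and}\quad\bV_{\rm TLS}\ge4(1-\rho^2)^{-1}\bI .
\]
\end{itemize}
\end{corollary}

In case (i), TLS is efficient although it ignores the autocorrelation, so no data-driven prewhitening can lower its local maximal risk. In case (iii), more persistent errors drive the TLS variance to infinity and the optimal variance to zero.

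\section{Conclusions}
The first-order estimation problem is solved for the distribution-free EIV model with non-stationary mixing errors. All information about $\bbeta$ that can be used locally uniformly is carried by the polynomials (F1)--(F4), each of which involves at most $p+1$ rows. A single correction step from TLS extracts this information and supplies standard errors.

\subsection{Discussion}\label{disc}
Estimates based on higher moments usually need many finite moments. Here each column enters with degree at most two and the columns are independent, so $4+\omega$ moments suffice. The third and fourth error moments, which are regarded in~\cite{P13} as the main obstacle to computing a covariance, are never estimated separately. Every $\bg_{L,t}(\bth)$ has mean exactly zero, so~\eqref{block} needs no centring despite the unknown design.

Mutual independence cannot be weakened to pairwise independence, even for the asymptotic normality of TLS. Let $p=2$, $\bbeta=(1,0)^\top$ and $\bZ_i=((-1)^i,1)^\top$. Take independent standard normal variables $\Theta_{i1},\Theta_{i2},N_i$ and one independent fair sign $S$, and put $\varepsilon_i=S\,\mathrm{sign}(\Theta_{i1}\Theta_{i2})|N_i|$. The three error sequences are pairwise independent, and each is i.i.d.\ standard normal. Given $S$, the error rows are i.i.d.\ with covariance $\bI$, and linearization of~\eqref{TLS} gives
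\[
\sqrt n\,\widetilde\beta_2=n^{-1/2}\sum_{i=1}^n(1+\Theta_{i2})(\varepsilon_i-\Theta_{i1})+o_P(1).
\]
The summands have conditional variance $4-4S(2/\pi)^{3/2}$. The limit is therefore a mixture of two different centred normal laws, which is not normal.

The bound is specific to the stated model. Its proof uses non-stationary errors and irregular designs. If the errors are known to be stationary or normal, or the design is known to be smooth, a smaller variance may be possible. The least favourable errors have densities, so the absolute continuity assumed in~\cite{P13} does not change the bound. Finally, our choices of $L$, $M$ and the ridge $L^{-1}$ serve first-order asymptotics only. Finite-sample tuning is not studied here.

\appendix
\section{Appendix}
The letters $C$ and $c$ denote positive constants that may change from line to line. We use the following known results.

\begin{itemize}
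\item[(T1)] If the $\sigma$-fields $\mathcal A_k\vee\mathcal B_k$, $k\ge1$, are independent, then the $\alpha$-coefficient between $\bigvee_k\mathcal A_k$ and $\bigvee_k\mathcal B_k$ is at most the sum of the coefficients between $\mathcal A_k$ and $\mathcal B_k$. The same holds for $\varphi$ \cite[Section~5]{Br}.
\item[(T2)] Let $\xi$ depend on times $\le t$, let $\xi'$ depend on times $\ge t+k$, and let $s>2$. Then $|\Cov(\xi,\xi')|$ is at most $C\alpha(k)^{1-2/s}\|\xi\|_s\|\xi'\|_s$, and at most $2\varphi(k)^{1-1/s}\|\xi\|_{s/(s-1)}\|\xi'\|_s$. For complex variables bounded by one, $|\E\xi\xi'-\E\xi\,\E\xi'|\le16\alpha(k)$ \cite[Section~1.2]{LL}.
\item[(T3)] Let a model be differentiable in quadratic mean at an interior point $\theta$, with non-singular information $\mathcal I$. Let $\Psi$ be a matrix and $\ell$ a bowl-shaped loss. Any estimates $T_B$ based on $B$ i.i.d.\ observations satisfy
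\[
\sup_{F\text{ finite}}\liminf_{B\to\infty}\max_{u\in F}\E_{\theta+u/\sqrt B}\,\ell\big(\sqrt B(T_B-\Psi\theta)-\Psi u\big)\ge\int\ell\,d\cN(\mathbf 0,\Psi\mathcal I^{-1}\Psi^\top).
\]
The integral is non-decreasing in the covariance matrix, by Anderson's lemma \cite[Theorem~8.11, Lemma~8.5]{vdV}. Differentiability in quadratic mean passes from a model to the laws of any statistic~\cite{LY}.
\end{itemize}

By (T1), the rows of $\bW$ satisfy (P2) with $qK$ in place of $K$. Fix $s\in(2,2+\omega/2)$ so close to the upper end that $(1+\delta)(1-2/s)>1$. This is possible because $\delta\omega>4$. In both models, (T2) then gives a $\kappa>0$ such that the rows have $\alpha(k)\le\chi(k)$ and
\begin{equation}\label{cov}
|\Cov(\xi,\xi')|\le\chi(k)\|\xi\|_s\|\xi'\|_s,\qquad\chi(k)=C(1+k)^{-1-\kappa},
\end{equation}
for functions $\xi$ of rows $\le t$ and $\xi'$ of rows $\ge t+k$.

\begin{lemma}[Polynomial identities]\label{lem:alg}
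The polynomials (F1)--(F4) lie in $\cV$, vanish on $\cH$ and are linearly independent. If no $\beta_j$ is zero, they span all elements of $\cV$ that vanish on $\cH$.
\end{lemma}

\begin{proof}
Vanishing on $\cH$ is evident, and so is the membership of (F1) in $\cV$. In (F2), the part of $r_i-zr_k$ from a column $j\in T$ combines with the factor of that column into a multiple of $m_{ij}^2-z^2m_{kj}^2$. In (F3), the parts of $r_i$ from the columns in $T$ drop out of the determinant. In (F4), $r_i+\beta_jm_{ij}$ does not involve column $j$. Hence all four families lie in $\cV$.

Write $x_{ij}=m_{ij}$ for $j\le p$ and $y_i=m_{iq}$. Let $\cV'$ consist of the elements of $\cV$ that are free of $y$. Every $f\in\cV$ has the form
\[
f=f_0+\sum_iy_iA_i+\sum_iy_i^2B_i,\qquad f_0,A_i,B_i\in\cV'.
\]
Call the part of highest degree in $y$ the \emph{leading part}. For $T\subseteq\{1,\dots,p\}$ and $i<k$, put $E_u=[z^u]\prod_{j\in T}(x_{ij}+zx_{kj})$. The leading parts of the listed polynomials are
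\begin{gather}
y_i\prod_{j\in T}x_{ij},\qquad y_iE_u-y_kE_{u-1}\ \ (1\le u\le|T|),\qquad\det\big(y_i,(x_{ij})_{j\in T}\big)_{i\in I}\ \ (|I|\ge3),\label{lead1}\\
y_i^2\prod_{j\in T}x_{ij},\qquad y_i^2E_u-y_k^2E_{u-2}\ \ (T\ne\emptyset,\ 1\le u\le|T|+1),\label{lead2}\\
x_{ij}^2y_k^2-x_{kj}^2y_i^2.\label{lead3}
\end{gather}
Each is non-zero and is homogeneous in every row and in every column. No two have the same row and column degrees. This proves linear independence.

Now let no $\beta_j$ be zero. Rescaling the columns changes the listed polynomials only by non-zero factors, so we may take all $\beta_j=1$. With $t_i=\sum_{j\le p}x_{ij}$, a polynomial $f$ vanishes on $\cH$ if and only if
\begin{equation}\label{star}
f_0+\sum_it_iA_i+\sum_it_i^2B_i=0 .
\end{equation}
We reduce such an $f$ to zero by subtracting listed polynomials.

\emph{Step 1: squares in $B_i$.} Fix a column $j$ and put $t_i'=t_i-x_{ij}$. For $A\in\cV'$ and a monomial $u$ in column $j$, let $A[u]$ be the coefficient of $u$; it is a polynomial in the other columns. Put $F_{ik}=B_i[x_{kj}^2]$. The terms of~\eqref{star} of degree four in column $j$ give $F_{ik}=-F_{ki}$, so $F_{ii}=0$. The terms of degree three give
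\begin{equation}\label{star2}
A_i[x_{kj}^2]+B_k[x_{ij}]+2t_i'F_{ik}=0\qquad\mbox{for all }i,k .
\end{equation}
Thus, for $i\ne k$, both $t_i'F_{ik}$ and $t_k'F_{ik}$ lie in $\cV'$.

Suppose that $F_{ik}$ has positive degree in a column $j'\ne j$, and let $F^*$ be its part of highest degree in that column. Then $x_{ij'}F^*$ and $x_{kj'}F^*$ both lie in $\cV'$. The first forces $F^*$ to use only row $i$ in column $j'$, and the second only row $k$. This is impossible, so $F_{ik}$ is a constant.

By~\eqref{lead3}, subtracting multiples of (F4) now removes all squares from all $B_i$. Then~\eqref{star2} becomes
\begin{equation}\label{star3}
A_i[x_{kj}^2]=-B_k[x_{ij}].
\end{equation}
In particular, no monomial of $A_i$ has squares in two columns.

\emph{Step 2: the rest of $B_i$.} Fix $T\subseteq\{1,\dots,p\}$ and consider the terms $y_i^2\prod_{j\in T}x_{v_jj}$ of $f$. We show that their sum is a combination of the polynomials~\eqref{lead2}. For $|T|\le1$, each such monomial is itself in~\eqref{lead2}, up to sign.

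Let $|T|\ge2$. Choose distinct $j,j'\in T$ and fix the rows used in the other columns of $T$. Write $x_k=x_{kj}$ and $x_k'=x_{kj'}$. Let $B(i;k,l)$ be the coefficient in $B_i$ of $x_kx_l'$ times the fixed factors. Collect the terms of~\eqref{star} that equal the fixed factors times a polynomial of degree two in $x$ and two in $x'$. By~\eqref{star3}, the two sums in~\eqref{star} contribute
\[
\sum_{i,k,l}B(i;k,l)\big\{2x_ix_k\,x_i'x_l'-x_kx_l\,(x_i')^2-x_i^2\,x_k'x_l'\big\}.
\]
This is cancelled by $f_0\in\cV'$, so it contains only monomials $x_k^2(x_l')^2$. For distinct $i,k,l$, the coefficients of $x_ix_kx_i'x_l'$, $x_ix_k(x_i')^2$ and $x_ix_kx_i'x_k'$ therefore give
\[
B(i;k,l)=0,\qquad B(i;k,i)=B(i;i,k),\qquad B(i;k,k)=-B(k;i,i).
\]
These relations hold for all choices of $j,j'$ and of the fixed rows.

By the first relation, the coefficient of $y_i^2\prod_{j\in T}x_{v_jj}$ vanishes unless all $v_j$ lie in $\{i,k\}$ for some $k$. By the second, it then depends only on $i,k$ and the number $u$ of indices $v_j$ equal to $k$. By the third, for $u\ge2$ it is the negative of the corresponding coefficient with $y_k^2$ and $u-2$. This is the form~\eqref{lead2}. Subtracting multiples of (F1) and (F2), we obtain $B_i=0$ for all $i$.

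\emph{Step 3: the terms $A_i$.} By~\eqref{star3}, the $A_i$ now contain no squares. Fix $T$ and regard the coefficient of $y_{v_0}\prod_{j\in T}x_{v_jj}$ as a function of the word $(v_0,(v_j)_{j\in T})$. For each $j\in T$, the monomials of~\eqref{star} that use two different rows in column $j$ must cancel. Hence this function changes sign whenever the first letter is exchanged with a different letter of the word.

Such exchanges connect all words with the same multiset of letters. So each multiset carries at most a one-dimensional space of solutions. If the multiset has one or two distinct letters, or no repeated letter, a non-zero solution is supplied by~\eqref{lead1}. Otherwise it contains $a,a,b,c$ with $a,b,c$ distinct. Keeping the remaining letters in place, we have the closed path
\[
baac\to abac\to cbaa\to abca\to baca\to caba\to aabc\to baac
\]
of seven exchanges, so the solution is zero. Subtracting multiples of (F1)--(F3) thus gives $A_i=0$ for all $i$. Then $f_0=0$ by~\eqref{star}.
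\end{proof}

The next lemma is a product version of a principle of Hoeffding~\cite{Ho}: a function that has mean zero under all laws satisfying given moment constraints is a combination of those constraints. See also~\cite{LW}.

Let $\gamma$ be the $\cN(\mathbf 0,\sigma^2\bI)$ density on $\R^L$, and let $\Gamma=\gamma^{\otimes q}$. Let $\mathcal C$ be the span of the constants and $C_c^\infty(\R^L)$. For $0<\eta\le1/2$, let $\cQ_\eta$ consist of the products $\bigotimes_j(1+u_j)\gamma$ of probability densities with $u_j\in\mathcal C$ and $|u_j|\le\eta$ whose variances all equal $\sigma^2$ and whose mean matrix lies in $\cH$.

\begin{lemma}[Completeness]\label{lem:comp}
Let no $\beta_j$ be zero. If $h\in L^2(\Gamma)$ has mean zero under every density in $\cQ_\eta$, then $h$ is almost everywhere a linear combination of the components of $\bg_L(\,\cdot\,;\bth)$.
\end{lemma}

\begin{proof}
Let $\mathcal S\subset L^2(\gamma)$ be spanned by $\phi_0=1$, $\phi_i=w_i$ and $\phi_{L+i}=w_i^2-\sigma^2$, $1\le i\le L$. Since $\mathcal C$ is dense, there are $\psi_0=1,\psi_1,\dots,\psi_{2L}\in\mathcal C$ with $\int\phi_a\psi_b\gamma=\mathbf 1\{a=b\}$. The continuous projection $v\mapsto v-\sum_a\psi_a\int v\phi_a\gamma$ shows that $\mathcal C_0=\mathcal C\cap\mathcal S^\perp$ is dense in $\mathcal S^\perp$, and that $\mathcal C_0$ together with the $\psi_a$ spans $\mathcal C$.

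For $\mu\in\R^L$, put $\rho_\mu=1+\sum_i\mu_i\psi_i+\sum_i\mu_i^2\psi_{L+i}$. If $\mu$ is small and $v\in\mathcal C_0$ is uniformly small, then $(\rho_\mu+v)\gamma$ is a probability density with mean $\mu$ and variances $\sigma^2$. Hence, writing $m_{\bullet j}$ for the columns of $m$,
\begin{equation}\label{orth}
\int h\,\bigotimes_{j=1}^q(\rho_{m_{\bullet j}}+v_j)\,\Gamma=0
\end{equation}
for all small $m\in\cH$ and small $v_j\in\mathcal C_0$. The left side is polynomial along rays in $(m,v_1,\dots,v_q)$, so~\eqref{orth} holds without smallness.

Fix $j$ and subtract from~\eqref{orth} its version with $v_j=0$. As $m$ ranges over $\cH$, the columns other than $j$ range freely, because no coordinate of $\bb$ is zero. The functions $\rho_\mu+v$ span $\mathcal C$. By multilinearity and density, $h$ is orthogonal to every product whose $j$-th factor is in $\mathcal S^\perp$.

This holds for each $j$, so $h\in\mathcal S^{\otimes q}$. That is, $h=f^\sigma$ for some $f\in\cV$. Now~\eqref{orth} reads $f(m)=0$ for $m\in\cH$, and Lemma~\ref{lem:alg} applies.
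\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
The linear map $f\mapsto f^\sigma$ is injective, since it preserves the terms of highest degree. The first assertion thus follows from Lemma~\ref{lem:alg} and~\eqref{mean}. The second follows from Lemma~\ref{lem:comp}, because $\Gamma\in\cQ_\eta$ and all laws in $\cQ_\eta$ are admitted in the definition of unbiasedness.
\end{proof}

If each $\xi_t$ is a function of rows $t+1,\dots,t+L$, then~\eqref{cov} gives, for every $L$ and every index set $J$,
\begin{equation}\label{var}
\Var\sum_{t\in J}\xi_t\le CL\,|J|\max_t\|\xi_t\|_s^2 .
\end{equation}

\begin{lemma}[Sums over growing windows]\label{lem:clt}
Let $P_n\in\cP_n(K)$ and $L=O(\log n)$. For $0\le t\le n-L$, let $\xi_t=\xi_{n,t}$ be a centred function of rows $t+1,\dots,t+L$, with $\max_t\|\xi_t\|_{2+\omega/2}\le n^{o(1)}$. Put $v_n=n^{-1}\Var\sum_t\xi_t$, and let $\widehat v(\xi)$ be the statistic~\eqref{block} computed from the $\xi_t$.
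\begin{itemize}
\item[(a)] If $v_n\to v<\infty$, then $n^{-1/2}\sum_t\xi_t$ converges in law to $\cN(0,v)$.
\item[(b)] $\E|\widehat v(\xi)-v_n|=O(n^{-c})$, uniformly over arrays that obey the same moment bound.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a small $\eta\in(0,1/16)$. Let $\xi_t'$ be the centred version of $\xi_t\mathbf 1\{|\xi_t|\le n^\eta\}$, and put $\xi_t''=\xi_t-\xi_t'$. Since $s<2+\omega/2$, we have $\max_t\|\xi_t''\|_s=O(n^{-c})$.

(a) We use Bernstein's blocks. Split the indices alternately into long blocks of length $\lfloor n^{1/2-2\eta}\rfloor$ and short blocks of length $k_n=\lfloor n^{1/2-3\eta}\rfloor$. The short blocks and the remainder contain $O(n^{1-\eta})$ indices. By~\eqref{var}, their contribution and that of all the $\xi''_t$ is $o(\sqrt n)$ in $L^2$.

The sums of $\xi_t'/\sqrt n$ over the long blocks are bounded by $2n^{-\eta}$. Their mutual covariances add up to at most $n^{o(1)}\sum_{k\ge k_n-L}\chi(k)\to0$ in absolute value. So their variances add up to $v+o(1)$. By repeated use of (T2), the characteristic function of their total differs from the product of their characteristic functions by $O(n^{1/2+2\eta}\chi(k_n-L))$. This tends to zero for small $\eta$. Lindeberg's theorem completes the proof of (a).

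(b) In $n\E\widehat v(\xi)$, the term $\Cov(\xi_t,\xi_{t+k})$ has a weight in $[0,1]$. The weight equals $(1-|k|/M)_+$ unless $t$ is within $M$ of either end. Hence
\[
|\E\widehat v(\xi)-v_n|\le n^{o(1)}\Big\{\frac Mn+\sum_{k\ge1}\min\Big(1,\frac kM\Big)\chi\big((k-L)_+\big)\Big\}=O(n^{-c}).
\]
By~\eqref{var}, $\E\widehat v(\xi'')=O(n^{-c})$ and $\E\widehat v(\xi')\le n^{o(1)}$. Since $\sqrt{\widehat v}$ is a seminorm, the Cauchy--Schwarz inequality gives $\E|\widehat v(\xi)-\widehat v(\xi')|=O(n^{-c})$. Finally, $n\widehat v(\xi')$ is a sum of at most $n$ terms, each bounded by $4Mn^{2\eta}$ and depending on a window of $M+L$ rows. So~\eqref{var} gives $\Var\widehat v(\xi')=O(M^3n^{4\eta-1})=O(n^{-c})$.
\end{proof}

For $\bH>\mathbf 0$ and $\bD$ of full column rank $q$, let $\bU(\bD,\bH)$ be the upper left $p\times p$ block of $(\bD^\top\bH^{-1}\bD)^{-1}$. We shall use the Gauss--Markov identity
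\begin{equation}\label{GM}
\ba^\top\bU(\bD,\bH)\ba=\min\{\bc^\top\bH\bc:\ \bD^\top\bc=(\ba^\top,0)^\top\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
\emph{Step 1: the bound is well defined.} Each component of $\bg_L$ is a combination of boundedly many monomials of $\cV$ in $\bW$. The coefficients come from a finite set of polynomials in $\bth$ that does not depend on $L$. By independence of the columns, the components and their $\bth$-derivatives therefore have uniformly bounded $L^{2+\omega/2}$ norms. There are at most $(2L+1)^q$ components.

Suppose that the types converge to $\pi$, and keep $L$ fixed. Products of two components are uniformly integrable, and $\E\bg_{L,t}=\mathbf 0$ at the true parameter. Weak convergence, together with the summable bound~\eqref{cov}, shows that the series for $\bOm_L$ converges absolutely and that
\begin{equation}\label{lim}
-\frac1n\sum_t\E\frac{\partial\bg_{L,t}}{\partial\bth^\top}\to\bD_L,\qquad\frac1n\Var\sum_t\bg_{L,t}\to\bOm_L .
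\end{equation}
For any sequence $P_n$, the rows of the averaged derivative in~\eqref{lim} that belong to the TLS components form the matrix
\begin{equation}\label{DTLS}
\big[\,[\bI,\bbeta]^\top n^{-1}\bZ^\top\bZ,\ \ \bb\,\big]+o(1).
\end{equation}
Since $[\bI,\bbeta]\bb=\mathbf 0$, condition (P3) makes this matrix uniformly invertible. Hence the constraint in~\eqref{V} can be met. For each $L$, the infimum over $\bc$ is a non-negative quadratic form in $\ba$. These forms decrease with $L$, because the lists are nested. Their limit is again a quadratic form.

\emph{Step 2: the initial estimate.} From now on $P_n$ is arbitrary and $\bth=\bth(P_n)$. By~\eqref{var},
\[
n^{-1}\bW^\top\bW=[\bI,\bbeta]^\top n^{-1}\bZ^\top\bZ\,[\bI,\bbeta]+\sigma^2\bI+O_P(n^{-1/2}).
\]
The deterministic part has smallest eigenvalue $\sigma^2$, with eigenvector $\bb$ and a spectral gap of at least $1/K$. Perturbation of a simple eigenvalue gives $\widetilde\bth-\bth=O_P(n^{-1/2})$.

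\emph{Step 3: expansion.} Let $L=\lceil\log n\rceil$, and put $\bar\bD_n=-\E\,\partial\bar\bg(\bth)/\partial\bth^\top$ and $\bar\bOm_n=n\Var\bar\bg(\bth)$. Define $\bC_n$ as in~\eqref{est}, with $\bar\bD_n,\bar\bOm_n$ in place of $\widehat\bD,\widehat\bOm$. Let $\bV_n$ be the upper left $p\times p$ block of $\bC_n\bar\bOm_n\bC_n^\top$. The dimensions of these matrices are $n^{o(1)}$. By~\eqref{var}, \eqref{DTLS} and the ridge term, their norms and the norms of both inverses in $\bC_n$ are at most $n^{o(1)}$.

Step~2 and~\eqref{var} give $\widehat\bD-\bar\bD_n=O_P(n^{-1/2+o(1)})$. The statistic~\eqref{block} computed from the differences $\bg_{L,t}(\widetilde\bth)-\bg_{L,t}(\bth)$ has trace at most
\[
\frac Mn\sum_t\|\bg_{L,t}(\widetilde\bth)-\bg_{L,t}(\bth)\|^2=O_P(n^{-3/4+o(1)}).
\]
Together with Lemma~\ref{lem:clt}(b), applied to all entries by polarization, this yields $\widehat\bOm-\bar\bOm_n=O_P(n^{-c})$. Consequently $\widehat\bC-\bC_n=O_P(n^{-c})$ and $\widehat\bV-\bV_n=o_P(1)$.

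Taylor's formula gives $\bar\bg(\widetilde\bth)=\bar\bg(\bth)-\widehat\bD(\widetilde\bth-\bth)+O_P(n^{-1+o(1)})$. Since $\widehat\bC\widehat\bD=\bI$ and $\sqrt n\,\bar\bg(\bth)=O_P(n^{o(1)})$, we obtain
\[
\sqrt n(\widehat\bth-\bth)=n^{-1/2}\sum_t\bC_n\bg_{L,t}(\bth)+o_P(1).
\]

\emph{Step 4: the variance.} We have $\bV_n\le\bU(\bar\bD_n,\bar\bOm_n+L^{-1}\bI)$. By~\eqref{GM},
\begin{equation}\label{oracle}
\ba^\top\bV_n\ba\le\bc^\top\bar\bOm_n\bc+\|\bc\|^2/L\qquad\mbox{whenever }\bar\bD_n^\top\bc=(\ba^\top,0)^\top .
\end{equation}
Taking $\bc$ supported on the TLS components shows that $\bV_n$ is uniformly bounded. Along any subsequence on which $\bV_n$ converges, Lemma~\ref{lem:clt}(a) and the Cram\'er--Wold device apply to the expansion of Step~3. This proves (i).

For (ii), take $L_0$ and $\bc$ admissible in~\eqref{V}, and pad $\bc$ with zeros. By~\eqref{lim} and~\eqref{DTLS}, a change of size $o(1)$ in its TLS coordinates makes it admissible in~\eqref{oracle}. The $O(\log n)$ windows omitted at the end of the sample are negligible. Thus $\limsup_n\ba^\top\bV_n\ba\le\bc^\top\bOm_{L_0}\bc$, and it remains to take the infimum.
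\end{proof}

The lower bound uses two classical ideas: drawing the incidental parameters at random (cf.~\cite{BK}), and identifying estimating functions with the orthogonal complement of the nuisance scores in a mixture model (cf.~\cite{AK}). Here we randomize whole blocks of the design together with their error laws.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first quantity in the theorem is at most the second. If the second exceeded the third, we could choose configurations with $n\to\infty$ and types converging to $\pi$ on which the risk of $\widehat\bbeta$ exceeds the third quantity by a fixed amount. This contradicts Theorem~\ref{thm:est} and Anderson's lemma. It remains to prove the lower bound for a fixed neighbourhood $\cU$ of $\pi=(\bth,\nu)$.

There are $\epsilon\in(0,1)$, an integer $L_0$ and finitely many Lipschitz functions $F$ of the first $L_0$ rows, bounded by one, with the following property: $\cU$ contains every type $(\bth'',\nu'')$ with $\|\bth''-\bth\|<\epsilon$ and $|\int F\,d(\nu''-\nu)|<\epsilon$ for all these $F$. Fix $0<\tau<\epsilon/10$.

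\emph{Step 1: comparison with independent blocks.} For $P\in\cP_n(K_0)$, let $P^*$ have the same parameter and design, but i.i.d.\ $\cN(0,\sigma^2)$ errors. Define $\nu^*$ from $\nu$ in the same way. Put
\[
\bH_L=\E_\nu\,\bg_{L,0}\bg_{L,0}^\top,\qquad\bH_L^*=\E_{\nu^*}\bg_{L,0}\bg_{L,0}^\top .
\]
By linear independence, $\bH_L^*>\mathbf 0$. We claim that there are numbers $\epsilon_G\to0$, not depending on $L$, such that
\begin{equation}\label{dec}
\bOm_L\le(L+G)(\bH_L+\epsilon_G\bH_L^*)\qquad\mbox{for all integers }L,G\ge1 .
\end{equation}

To see this, work under $P$ at its true parameter and put $h_t=\bc^\top\bg_{L,t}$. Call the $2L$ variables $e_{ij}/\sigma$ and $(e_{ij}^2-\sigma^2)/(\sqrt2\sigma^2)$, $t<i\le t+L$, the \emph{features} of column $j$. They are centred under $P$ and orthonormal under $P^*$. By the definition of $\cV$,
\[
h_t=\sum_{\emptyset\ne S\subseteq\{1,\dots,q\}}h_{t,S},
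\]
where $h_{t,S}$ is multilinear in the features of the columns in $S$. If $\mathbf k_{t,S}$ is its coefficient tensor, then $\E_{P^*}h_t^2=\sum_S\|\mathbf k_{t,S}\|^2$. Independence of the columns gives
\[
\Cov_P(h_t,h_{t'})=\sum_S\Big\langle\mathbf k_{t,S},\Big(\bigotimes_{j\in S}\mathbf R_j\Big)\mathbf k_{t',S}\Big\rangle ,
\]
where $\mathbf R_j$ is the cross-covariance matrix of the features of column $j$ in the two windows.

Let $d=|t-t'|\ge L$. By~\eqref{cov}, the absolute row and column sums of $\mathbf R_j$, and hence its operator norm, are at most $C\sum_{|k-d|<L}\chi(k)$. This quantity is bounded uniformly in $L$ and $d$. Therefore
\[
|\Cov_P(h_t,h_{t'})|\le C\big(\E_{P^*}h_t^2+\E_{P^*}h_{t'}^2\big)\sum_{|k-d|<L}\chi(k).
\]
Split the indices $t$ into residue classes modulo $L+G$. As $d$ runs over the positive multiples of $L+G$, the ranges $|k-d|<L$ contain only integers $k>G$, each at most twice. The Cauchy--Schwarz inequality across the classes now yields
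\[
\Var_P\sum_th_t\le(L+G)\sum_t\big(\E_Ph_t^2+\epsilon_G\E_{P^*}h_t^2\big),\qquad\epsilon_G=C\sum_{k>G}\chi(k).
\]
Divide by $n$ and pass to the limit along a sequence that defines $\pi$. This proves~\eqref{dec}.

Choose $G$ with $\epsilon_G\le\tau$, and then fix $L\ge\max(G,L_0)/\tau$. The matrix $\bH^\tau=(1-\tau)\bH_L+\tau\bH_L^*$ is positive definite, and $L\bH^\tau\ge(1-2\tau)\bOm_L$ by~\eqref{dec}. By~\eqref{V} and~\eqref{GM},
\begin{equation}\label{blockbound}
L\,\bU(\bD_L,\bH^\tau)\ge(1-2\tau)\bV(\pi).
\end{equation}

\emph{Step 2: a mixture of blocks.} A \emph{pattern} consists of a matrix $\mathbf z\in\R^{L\times p}$ and the law of an $L\times q$ random matrix $\mathbf u$ with independent columns, zero means and unit variances. At a parameter $(\bbeta,\sigma^2)$ it generates the block $[\mathbf z,\mathbf z\bbeta]+\sigma\mathbf u$.

Take a member $P_N$ of the sequence that defines $\pi$, with error variance $\sigma_N^2$. Let $(\mathbf z^{(t)},\be^{(t)})$, $0\le t\le N-L$, be its windows of $L$ rows. Let $\bm\Xi$ be an independent matrix with i.i.d.\ standard normal entries, and let $0<\zeta<\tau$. Draw $t$ uniformly, and choose the pattern
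\[
\begin{array}{ll}
\big(\mathbf z^{(t)},\ \sqrt{1-\zeta^2}\,\be^{(t)}/\sigma_N+\zeta\bm\Xi\big)&\mbox{with probability }(1-\zeta)(1-\tau),\\[2pt]
\big(\mathbf z^{(t)},\ \bm\Xi\big)&\mbox{with probability }(1-\zeta)\tau,\\[2pt]
\big(\mathbf 0,\ \bm\Xi\big)&\mbox{with probability }\zeta .
\end{array}
\]
Let $R_{\bth'}$ be the density of the resulting block at a parameter $\bth'$. Under this density, put $\bD'=-\E\,\partial\bg_L/\partial\bth^\top$ and $\bH'=\E\,\bg_L\bg_L^\top$, both evaluated at $\bth'$.

Let $N\to\infty$, $\zeta\to0$ and $\bth'\to\bth$. The joint laws of design and errors in the first two groups of patterns converge to the $L$-row marginals of $\nu$ and $\nu^*$. The derivatives of $\bg_L$ are polynomials from $\cV$ in $\bW$, so by~\eqref{mean} they have the same mean under $\nu$ and $\nu^*$. Uniform integrability gives $\bD'\to\bD_L$ and $\bH'\to\bH^\tau$.

We can therefore fix $N$, $\zeta$ and a parameter $\bth'$ with \emph{all coordinates non-zero}, such that:
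\begin{itemize}
\item $\|\bth'-\bth\|<\min(\tau,1/(4K_0))$;
\item $\bU(\bD',\bH')\ge(1-\tau)\bU(\bD_L,\bH^\tau)$;
\item the mean of $\mathbf z^\top\mathbf z/L$ is at least $(2K_0)^{-1}\bI$;
\item in the first group of patterns, the mean of each $F$ on any $L_0$ consecutive rows of the block is within $\tau$ of $\int F\,d\nu$.
\end{itemize}

\emph{Step 3: the information in a block.} Define $\Gamma$ and $\cQ_\eta$ at $\bth'$, with $5\eta\le L^{-2-\delta}$, and write $R=R_{\bth'}$. Since $R\ge\zeta\Gamma$, the functions $(Q-\Gamma)/R$, $Q\in\cQ_\eta$, are bounded and centred under $R$. Let $\mathcal T$ be their closed span in $L^2(R)$.

Suppose that a centred $h\in L^2(R)$ is orthogonal to $\mathcal T$. Then $h\in L^2(\Gamma)$, and $h$ has the same mean under all $Q\in\cQ_\eta$. By Lemma~\ref{lem:comp}, $h$ is a constant plus a combination of the components of $\bg_L(\,\cdot\,;\bth')$. These components are centred under $R$, so the constant is zero. Conversely, they are all orthogonal to $\mathcal T$. They therefore span exactly the orthogonal complement of $\mathcal T$ among centred functions.

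Every $Q\in\cQ_\eta$ is generated at $\bth'$ by a pattern. It thus extends to a family $Q_{\bth''}$ indexed by a free parameter $\bth''$. Choose $Q_1,\dots,Q_J\in\cQ_\eta$ with linearly independent differences $Q_k-\Gamma$, and consider
\begin{equation}\label{sub}
R_{\bth'',\varrho}=R_{\bth''}+\sum_{k=1}^J\varrho_k(Q_{k,\bth''}-\Gamma_{\bth''}),\qquad\varrho_k>0,\quad\sum_k\varrho_k<\zeta .
\end{equation}
This is a finite mixture of patterns with positive weights. In each pattern, $\mathbf u$ has a smooth positive density $f$ with $\int(1+\|\mathbf u\|^2)\|\nabla f\|^2/f<\infty$. For the first group this follows from $\nabla\log f(\mathbf u)=-\E[\bm\Xi\mid\mathbf u]/\zeta$; for the others it is immediate. The corresponding location--scale families are differentiable in quadratic mean. So is the model in which the pattern is observed together with the block, and hence so is~\eqref{sub}, by (T3).

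Let $\mathbf s$ be the score of $R_{\bth''}$ at $\bth'$. At this point we have $Q_k\le C\Gamma\le CR/\zeta$, and the parameter derivatives of $Q_k-\Gamma$ are bounded by $C(1+\|w\|^2)\Gamma(w)$. Hence, as $\varrho\to0$, the information matrix of~\eqref{sub} at $(\bth',\varrho)$ converges to the Gram matrix of $\mathbf s$ and the $(Q_k-\Gamma)/R$ in $L^2(R)$. Eliminating $\varrho$ from this matrix by a Schur complement leaves the covariance of the residual of $\mathbf s$ after projection on the $(Q_k-\Gamma)/R$.

Let the span of these functions increase to a dense subspace of $\mathcal T$. The residual then converges to the projection of $\mathbf s$ on the components of $\bg_L$. Differentiating $\int\bg_L(\,\cdot\,;\bth'')R_{\bth''}=\mathbf 0$ gives $\E\,\bg_L\mathbf s^\top=\bD'$; this is permitted by differentiability in quadratic mean and local boundedness of the second moments. So the limiting projection has covariance $\bD'^\top\bH'^{-1}\bD'>\mathbf 0$.

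We can thus fix $Q_1,\dots,Q_J$, and then a small $\varrho$, such that the information of~\eqref{sub} at $(\bth',\varrho)$ is non-singular and the $\bbeta$-block $\bU'$ of its inverse is at least $(1-\tau)\bU(\bD',\bH')$. By Step~2 and~\eqref{blockbound},
\begin{equation}\label{final}
L\,\bU'\ge(1-4\tau)\bV(\pi).
\end{equation}

\emph{Step 4: return to deterministic designs.} Let $B=\lceil n/L\rceil$ and fix a vector $u$. Draw $B$ independent blocks from~\eqref{sub} at the point $(\bth',\varrho)+u/\sqrt B$, concatenate them and keep the first $n$ rows. Given the sequence of patterns, the data follow model~\eqref{EIV} with a deterministic design. We check that, with probability tending to one, this configuration lies in $\cP_n(K_1)$ and has its type in $\cU$.

Condition (P1) and the bounds on the parameter and on $|Z_{ij}|$ hold by construction, with a constant that depends only on $K_0$, $p$ and $\omega$. For (P2), note that at most one block meets both a given past and a given future. By (T1), it suffices to consider single patterns. In the first group, adding independent white noise does not increase the mixing coefficients of $P_N$, again by (T1). The other two groups have independent rows. A column of $Q_k$ has a density within the factors $1\pm\eta$ of a product density. Its $\varphi$-coefficients are therefore at most $5\eta\le L^{-2-\delta}$, and they vanish at lags $\ge L$. Thus (P2) holds.

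By the law of large numbers, the frequencies of the finitely many patterns converge to their weights. The patterns $Q_k$ take weight only from the zero design. Hence $n^{-1}\bZ^\top\bZ\ge(3K_0)^{-1}\bI$ with probability tending to one. The patterns outside the first group have total weight at most $2\tau$. Asymptotically, a fraction of at most $L_0/L\le\tau$ of the $L_0$-row windows crosses a block boundary. So the mean of each $F$ under the type differs from $\int F\,d\nu$ by at most $7\tau+o_P(1)$, and $7\tau<\epsilon$. This completes the check.

Since $\ell$ is bounded, for each fixed $u$ the risk of any $\mathbf T_n$ in the block experiment is at most $\mathcal R_n(\mathbf T_n,\cU)+o(1)$. For large $n$ we have $\sqrt n\ge(1-\tau)\sqrt{LB}$, and $\ell$ is non-decreasing along rays. Pass to a subsequence that realizes the lower limit of $\mathcal R_n(\mathbf T_n,\cU)$ and on which the values of $B$ are distinct. Apply (T3) with the loss $\ell((1-\tau)\sqrt L\,\cdot\,)$. By~\eqref{final},
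\[
\liminf_{n\to\infty}\mathcal R_n(\mathbf T_n,\cU)\ge\int\ell\,d\cN\big(\mathbf 0,(1-\tau)^2(1-4\tau)\bV(\pi)\big)
\]
for every sequence $\mathbf T_n$. Letting $\tau\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Expand~\eqref{TLS} as in the proof of Theorem~\ref{thm:est}, and use~\eqref{DTLS} and Lemma~\ref{lem:clt}(a). This gives asymptotic normality with $\ba^\top\bV_{\rm TLS}\ba=\bc^\top\bOm_1\bc$, where $\bc$ is the unique admissible vector in~\eqref{V} supported on the TLS components. Hence $\bV_{\rm TLS}\ge\bV$.

(i) The first and fourth functions in~\eqref{p1} are odd in $\bW$, whereas the TLS components are even. The last two functions change sign under the time reflection that exchanges rows $i$ and $k$, and this reflection only permutes the shifts of a TLS component. By the two invariances, these four kinds of functions have zero rows in $\bD_L$ and zero long-run covariance with the TLS components. Deleting them from $\bc$ preserves the constraint in~\eqref{V} and does not increase $\bc^\top\bOm_L\bc$. What remains are shifts of the TLS components. Moving them to row one changes neither the constraint nor the long-run variance.

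(ii) Let $\mu_k$ be the average of $Z_i^k$ over a period, so that $\mu_k\sim d^{k/4-1}$ for $k=2,3,4$. In a row with design value $z$, the variables $r=Y-X\sim\cN(0,2)$ and $T=(X+Y)/2\sim\cN(z,1/2)$ are independent. The average of the two TLS components equals $rT$. It has variance $2z^2+1$ and expected negative gradient $(z^2,0)$. Hence $\bV_{\rm TLS}=(2\mu_2+1)/\mu_2^2\sim d$.

At the true parameter,
\[
XY^{[2]}-\beta X^{[2]}Y=r(T^2-1/2)-(r^3-6r)/4 .
\]
This function has variance $2z^4+4z^2+4$ and expected negative gradient $(z^3,0)$. Thus $\bV\le(2\mu_4+4\mu_2+4)/\mu_3^2\sim6\sqrt d$.

(iii) Here $\bZ_{i+1}=\mathbf J\bZ_i$, where $\mathbf J$ is the rotation by a right angle, and $n^{-1}\bZ^\top\bZ\to\bI/2$. To first order, TLS is twice the average of $\varepsilon_i\bX_i$. Therefore $\bV_{\rm TLS}\ge4\sum_k\rho^{2|k|}\bI\ge4(1-\rho^2)^{-1}\bI$.

The two functions (F2) with $(i,k)=(1,2)$ and $T=\{1\}$ or $T=\{2\}$ form the vector $(Y_1-\bbeta^\top\bX_1)\bX_2-(Y_2-\bbeta^\top\bX_2)\bX_1$. Its expected negative Jacobian under $\nu$ is $[\mathbf J,\mathbf 0]$. Up to boundary terms, its sum over time is $\sum_i\varepsilon_i(\bX_{i+1}-\bX_{i-1})$. The long-run covariance is $\bI$ times
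\[
\sum_{k\in\mathbb Z}2(-\rho^2)^{|k|}+\sum_{k\in\mathbb Z}\rho^{|k|}\big(2\rho^{|k|}-\rho^{|k+2|}-\rho^{|k-2|}\big)=\frac{2(1-\rho^2)}{1+\rho^2}+2(1-\rho^2).
\]
Since $\mathbf J$ is orthogonal, $\bV\le4(1-\rho^2)\bI$.
\end{proof}

\end{document}
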